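\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\den}[1]{\|#1\|}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\muw}{\mu^{\omega}}
\newcommand{\nuw}{\nu^{\omega}}
\newcommand{\LM}{\mu M^{\omega}}

\title{A Proof System with Names for Modal Mu-calculus\\
with Closed Approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The result of $\omega$ iterations towards a fixpoint need not be the
fixpoint. We add these approximants, $\muw X.\phi$ and $\nuw X.\phi$, to modal
mu-calculus, with the restriction that they have no free variables. Ordinary
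fixpoints may alternate freely inside and around them. The resulting logic is
closed under negation and lacks the finite model property. We give a sound and
complete system of finite cyclic proofs for its guarded formulas, in which the
list of names used by Jungteerapanich and Stirling becomes a quantifier
prefix. Validity is decidable, and is \textsc{ExpTime}-complete for guarded
formulas.
\end{abstract}

\section{Introduction}

Arguments about fixpoints usually go through their stages of iteration. Modal
mu-calculus cannot itself speak of the stage $\omega$. It can say that every
computation terminates, $\mu X.[a]X$, but not that there is a common bound on
their lengths, $\muw X.[a]X$. Stirling's proof system \cite{St13}, based on
Jungteerapanich's tableaux \cite{Ju09}, keeps an ordered list of names, which
its soundness proof interprets as stages. This suggests asking whether names
can prove statements \emph{about} the stages.

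Ko{\l}odziejski and Klin \cite{KK22} studied the logic with explicit stages,
the countdown mu-calculus, and conjectured that it is decidable. Hella,
Kuusisto and R\"onnholm \cite{HKR20} asked whether validity remains in
\textsc{ExpTime} when every fixpoint is cut off at $\omega$.

We treat the logic $\LM$ in which both $\muw X.\phi$ and $\nuw X.\phi$ may
occur, provided that they are closed. There is no restriction on alternation
of ordinary fixpoints, and the variable $X$ may occur under any number of
them. We prove that a guarded formula of $\LM$ is valid exactly when it has a
finite cyclic proof, and that this can be decided in exponential time. To our
knowledge even decidability is new. The same results hold over finitely
branching structures, and over infinite words and trees of fixed arity. We do
not settle the questions above for approximants with arbitrary free variables.

The idea is to use two types of name. A universal name stands for an arbitrary
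finite stage of a greatest fixpoint. An existential name stands for a finite
stage of a least fixpoint, which may depend on the names before it. Proofs
contain no numbers. A cycle is judged by the oldest name that it uses up, and
the numbers are recovered afterwards by Ramsey's theorem.

Section~\ref{seclogic} defines the logic and Section~\ref{secsystems}
discusses earlier methods. Section~\ref{secnames} presents the proof system
and proves it sound and complete. Section~\ref{secapps} contains some
consequences.

\section{Modal Mu-calculus with Approximants}
\label{seclogic}

We work in positive form. With $P$ an atomic proposition, $a$ an action and
$Z$ a variable, formulas are given by
\[
\phi ::= P \mid \neg P \mid \true \mid \false \mid Z \mid \phi\wedge\phi \mid
\phi\vee\phi \mid [a]\phi \mid \dia{a}\phi \mid \mu Z.\phi \mid \nu Z.\phi
\mid \muw Z.\phi \mid \nuw Z.\phi .
\]
Without the last two clauses this is modal mu-calculus, $\mu M$, with its
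usual meaning in a labelled transition system $\T$ with states $\St$. If
$F\colon 2^{\St}\to 2^{\St}$ is the monotone function of $Z$ defined by
$\phi$, then
\[
\den{\muw Z.\phi}=\bigcup_{n<\omega}F^n(\emptyset),\qquad
\den{\nuw Z.\phi}=\bigcap_{n<\omega}F^n(\St).
\]
We let $\sigma$ range over $\mu$ and $\nu$, and write $\sigma^{\alpha}Z.\phi$
for the stage $\alpha$ of the iteration. A formula $\sigma^{\omega}Z.\phi$ is
an \emph{approximant} and $Z$ is then an \emph{approximant variable}. The
terms \emph{$\mu$-variable} and \emph{$\nu$-variable} are reserved for
ordinary fixpoints. A formula is \emph{guarded} if a modal operator separates
each occurrence of a bound variable from its binder. We write $\models\gamma$
if $\gamma$ is true at every state of every structure.

\begin{defin}
The logic $\LM$ consists of the closed formulas in which every subformula that
is an approximant is also closed.
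\end{defin}

Negation, and so implication, is definable by dualising. The formula
$(\mu X.[a]X)\wedge\nuw Y.\dia{a}Y$ is satisfiable, but only in a structure
with infinite branching.

\begin{fact}
\label{guarded}
Every formula of $\LM$ is effectively equivalent to a guarded one. If
$\sigma^{\omega}X.\phi$ is in $\LM$ and $\alpha<\omega^2$, then
$\sigma^{\alpha}X.\phi$ is effectively definable in $\LM$.
\end{fact}

\begin{proof}
The usual guarding procedure \cite{Koz83,Wal00} works from the inside out. At
a binder for $X$ it unfolds inner fixpoints until the unguarded occurrences of
$X$ lie under $\wedge$ and $\vee$ only. Inner approximants need no unfolding,
as they do not contain $X$. For a least fixpoint it then replaces these
occurrences by $\false$. If this changes $F$ to $F_0$, then
$F_0(S)\subseteq F(S)\subseteq F_0(S)\cup S$. Hence
$F^n(\emptyset)=F_0^n(\emptyset)$ for all $n$, and the step is also correct
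for $\muw$. For the second claim use
$\mu^{\beta+1}X.\phi\equiv\phi(\mu^{\beta}X.\phi)$ and
$\mu^{\beta+\omega}X.\phi\equiv\muw Y.((\mu^{\beta}X.\phi)\vee\phi(Y))$.
Greatest fixpoints are dual.
\end{proof}

Fix a guarded $\gamma\in\LM$ with distinct bound variables. By a subformula we
mean an occurrence in $\gamma$, and $|\gamma|$ is the number of these. A
subformula $\psi$ is in the \emph{region of $X$} if $\sigma^{\omega}X.\phi$ is
the smallest approximant that properly contains it. If there is no such
approximant then $\psi$ is in the \emph{outer region}. Because approximants
are closed, a variable and the body of its binder are in the same region.

For $\psi$ in the region of $X$, let $\den{\psi}_n$ be its meaning when $X$
denotes $\sigma^nX.\phi$ and the other variables denote their fixpoints for
that value of $X$. Thus $\den{X}_{n+1}=\den{\phi}_n$. We say that $\psi$ is
\emph{false at $s$ at stage $n$} if $s\notin\den{\psi}_n$. In a $\nuw$ region
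these sets decrease with $n$. In a $\muw$ region they increase, and we put
$\den{\psi}_{\infty}=\bigcup_n\den{\psi}_n$. Formulas of the outer region have
the single stage $0$.

The \emph{evaluation game} has positions $(s,\psi,n)$ with $n<\omega$.
Verifier moves at $\vee$ and $\dia{a}$, Refuter moves at $\wedge$ and $[a]$,
and literals and constants are decided by their truth values. From an ordinary
fixpoint or its variable, play passes to the body. None of these moves changes
$n$. From $\sigma^{\omega}X.\phi$ play passes to $(s,\phi,m)$, where $m$ is
chosen by Verifier if $\sigma=\mu$ and by Refuter if $\sigma=\nu$. From
$(s,X,n+1)$ it passes to $(s,\phi,n)$. At $(s,X,0)$ the player who chose the
stage loses. An infinite play settles in one region and at one stage. Verifier
wins it if the outermost variable unfolded infinitely often is a
$\nu$-variable.

\begin{fact}
\label{evaluation}
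Refuter wins from $(s,\psi,n)$ iff $s\notin\den{\psi}_n$. He has a single
positional strategy that wins from all such positions.
\end{fact}

\noindent
The first claim follows from the one for $\mu M$ by induction on the nesting
of regions and on $n$; see also \cite[Theorem 7]{KK22}. The second is
positional determinacy of parity games \cite{EJ91,Zie98}.

\section{Proof Systems}
\label{secsystems}

Kozen's infinitary rule \cite{Koz88} infers $\mu X.\phi\to\psi$ from all the
formulas $\mu^nX.\phi\to\psi$. It is sound because of the finite model
property. The same argument shows that a formula whose approximants are all
$\nuw$ is valid iff it is valid with the superscripts erased. This is the easy
case of the countdown calculus. It gives no information once $\muw$ occurs.

Particular statements with $\muw$ have been studied separately. The validity of
$\mu X.\phi\to\muw X.\phi$ is a question about closure ordinals \cite{AL13}.
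The existence of one $n$ for which $\mu X.\phi\to\mu^nX.\phi$ is valid is the
boundedness problem. Otto \cite{Ot99} solved it for modal $\phi$, and
Blumensath, Otto and Weyer \cite{BOW14} for much larger classes, using
automata with counters. Goranko, Kuusisto and R\"onnholm \cite{GKR17} gave
tableaux for CTL with its fixpoints cut off at $\omega$. There are also
decidable formalisms for bounds on infinite words \cite{BC17} and, with
quantification over finite sets and paths, on infinite trees \cite{Bo14}. We
use none of these results.

We do borrow several ideas. Traces and the proof game are from Niwi\'nski and
Walukiewicz \cite{NW96}. Names ordered by age, and the rule Thin, are from
\cite{Ju09,St13}; they are related to the ordinal variables of Dam and Gurov
\cite{DG02}. Replacing a bound by an $\omega$-regular condition, and
recovering it from a finite memory strategy, is a standard method for games
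with counters \cite{CL10}. Ramsey's theorem is applied to loops with counters
in \cite{BC17}.

There are three obstacles to combining these ideas. First, a stage for $\muw$
cannot always be chosen when the formula is met. The formula
\[
(\muw X.\,\neg P\vee\dia{a}X)\ \vee\ (\nu Z.\,P\wedge[a]Z)
\]
is valid, but becomes invalid if $\omega$ is replaced by any number. So the
choice must be postponed, and perhaps made many times. Second, a stage may
depend on stages of $\nuw$ formulas that were met earlier, but not on those
met later. Third, to keep sequents bounded we must merge copies of a formula
that have different stages. Merging raises a stage, and a trace whose stage is
raised infinitely often says nothing about the fixpoints inside the
approximant. We shall merge two existential names only when no universal name
lies between them. The soundness proof then arranges that the stage along a
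trace is bounded.

\section{Proof System with Names}
\label{secnames}

A name has one of two \emph{types}: universal, written $x,x'$, or existential,
written $y,y'$. A sequent $w\vdash\Gamma$ consists of a sequence $w$ of
distinct names and a set $\Gamma$ of annotated subformulas $\psi^u$ of
$\gamma$, read disjunctively. The annotation $u$ is empty in the outer region.
It is a universal name from $w$ in a $\nuw$ region. It is an existential name
from $w$, or the symbol $\infty$, in a $\muw$ region. The \emph{position} of a
name is its index in $w$, and a name with a smaller position is \emph{older}.
Sequents are identified up to renaming that respects types.

The rules are in Figure~\ref{rules}, with the goal above its subgoals.
Formulas displayed in a goal are not members of $\Gamma$. We write
$\dia{a}\Sigma$ for $\{(\dia{a}\chi)^u\mid\chi^u\in\Sigma\}$. After each rule,
names that no longer annotate a formula are deleted from $w$.

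\begin{figure}[t]
\[
w\vdash\Gamma,P^u,(\neg P)^v\qquad\qquad w\vdash\Gamma,\true^u
\]
\[
\frac{w\vdash\Gamma,(\phi\vee\psi)^u}{w\vdash\Gamma,\phi^u,\psi^u}
\qquad\qquad
\frac{w\vdash\Gamma,(\phi\wedge\psi)^u}
     {w\vdash\Gamma,\phi^u\qquad w\vdash\Gamma,\psi^u}
\]
\[
\frac{w\vdash\Gamma,(\sigma Z.\phi)^u}{w\vdash\Gamma,\phi^u}
\qquad\qquad
\frac{w\vdash\Gamma,Z^u}{w\vdash\Gamma,\phi^u}\
\text{$Z$ is bound by $\sigma Z.\phi$ or $\sigma^{\omega}Z.\phi$}
\]
\[
\frac{w\vdash\Gamma,(\nuw X.\phi)^u}{wx\vdash\Gamma,\phi^x}\ x\text{ new}
\qquad\qquad
\frac{w\vdash\Gamma,(\muw X.\phi)^u}{w\vdash\Gamma,\phi^{\infty}}
\]
\[
\text{Inst}\ \frac{w\vdash\Gamma,\psi^{\infty}}
                  {wy\vdash\Gamma,\psi^{\infty},\psi^y}\ y\text{ new}
\qquad\qquad
\text{Mod}\ \frac{w\vdash\Gamma,\dia{a}\Sigma,([a]\psi)^u}
                 {w\vdash\Sigma,\psi^u}\ u\neq\infty
\]
\[
\text{Weak}\ \frac{w\vdash\Gamma,\psi^u}{w\vdash\Gamma}
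\qquad
\text{Thin}\ \frac{w\vdash\Gamma,\psi^x,\psi^{x'}}{w\vdash\Gamma,\psi^x}\
x\text{ older than }x'
\qquad
\text{Fuse}\ \frac{wyy'w'\vdash\Gamma}{wyw'\vdash\Gamma[y/y']}
\]
\caption{Axioms and rules. The six unlabelled rules are the \emph{local} rules.}
\label{rules}
\end{figure}

Each formula of a subgoal is joined by \emph{links} to its parents in the
goal. A formula that is carried over, or renamed by Fuse, has its earlier copy
as a parent. A formula produced by a local rule or by Inst has the principal
formula as a parent. In Mod the parent is the corresponding modal formula. In
Thin both $\psi^x$ and $\psi^{x'}$ are parents of $\psi^x$. As sequents are
sets, other rules may also give a formula several parents.

A link is \emph{named} if its two ends are in the same region and both carry
names. These names have the same type, and the position cannot increase along
the link. The \emph{cost} of a named link is $1$ if it unfolds an approximant
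variable and $0$ otherwise. If a formula has a name that is not new, then all
links into it are named. When this name is existential, the rule application
must also \emph{select} one of these links. A link is \emph{counted} if it is
a named universal link or a selected existential link.

A \emph{step} is a rule application together with one of its subgoals, and a
\emph{path} is a sequence of consecutive steps.

\begin{defin}
A \emph{trace} on a path is a sequence of consecutive links, starting
anywhere.
\begin{enumerate}
\item A \emph{$\nu$-trace} is an infinite trace that is not eventually
annotated with $\infty$, that unfolds variables infinitely often, and whose
outermost variable unfolded infinitely often is a $\nu$-variable.
\item A \emph{thread} is a trace of counted links. Its \emph{cost} is the sum
of their costs, and it is \emph{divergent} if this is infinite. The position
of its name is then eventually constant. A divergent thread is \emph{oldest}
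if this final position is least.
\end{enumerate}
\end{defin}

\noindent
All oldest divergent threads of a path eventually have the same name, and so
they have the same type.

\begin{defin}
An infinite path is \emph{successful} if either it has divergent threads and
the oldest ones are universal, or it has no divergent thread and has a
$\nu$-trace.

A \emph{proof} of $\gamma$ is a finite graph of sequents with root
$\vdash\gamma$. Each node is an axiom, or carries a rule application and has
edges to nodes labelled with its subgoals. Every infinite path must be
successful.
\end{defin}

\noindent
Success depends only on the tails of a path. Unlike \cite{St13}, we use names
only for approximants and leave ordinary fixpoints to the trace condition.

\begin{figure}[t]
\[
\begin{array}{crll}
 & \vdash & (\nuw X.\dia{a}X)\vee(\muw Y.[a]Y) & \\
 & \vdash & \nuw X.\dia{a}X,\ \muw Y.[a]Y & \\
 & x\vdash & (\dia{a}X)^x,\ \muw Y.[a]Y & \\
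 & x\vdash & (\dia{a}X)^x,\ ([a]Y)^{\infty} & \text{Inst}\\
 & xy\vdash & (\dia{a}X)^x,\ ([a]Y)^{\infty},\ ([a]Y)^y & \text{Mod}\\
(*) & xy\vdash & X^x,\ Y^y & \\
 & xy\vdash & (\dia{a}X)^x,\ Y^y & \\
 & xy\vdash & (\dia{a}X)^x,\ ([a]Y)^y & \text{Mod, back to }(*)
\end{array}
\]
\caption{A proof}
\label{example}
\end{figure}

The cycle in Figure~\ref{example} has a divergent thread of each type, and the
universal one is older. Two small changes make the formula invalid. If $\nuw$
is replaced by $\nu$, then the cycle has a $\nu$-trace, but it fails because
the thread of $y$ diverges. If instead the first disjunct is replaced by
$\dia{a}\nuw X.\dia{a}X$, then the side condition of Mod forces $y$ to be
created before $x$. The cycle is now at $yx\vdash X^x,Y^y$, and again it
fails.

We next show how to recover numbers from the success condition.

\begin{defin}
A \emph{measure} of type $\tau$ on a path assigns a natural number to each
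formula on the path with a name of type $\tau$, so that along each counted
link of that type the number falls by at least the cost. If $A$ has a name of
the other type, then $N(A)$ is the largest measure of a formula in the same
sequent whose name is older than that of $A$, or $0$ if there is none.
\end{defin}

\begin{fact}
\label{older}
The value $N(A)$ does not increase along named links.
\end{fact}

\begin{proof}
Take a named link from $A$ to $A'$. The name of $A'$ is that of $A$ or an
older one. Let $B'$ be a measured formula whose name is older than that of
$A'$. This name is not new, since new names go last. It suffices to find a
counted link into $B'$ from a formula whose name is older than that of $A$. If
$B'$ is universal, take a parent with the same name. If $B'$ is existential,
take the selected parent. Its name is that of $B'$ or, in the case of Fuse,
the existential name immediately after it. In both cases it precedes the
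universal name of $A$.
\end{proof}

\begin{prop}
\label{ramsey}
Let $H$ be a finite graph whose edges are steps, and let $\tau$ be a type.
Assume that no infinite path of $H$ has an oldest divergent thread of type
$\tau$. Then there is a function $R\colon\omega\to\omega\setminus\{0\}$ with
the following property. On any finite path of $H$ with a measure of the other
type, a thread of type $\tau$ that starts at $A$ has cost less than $R(N(A))$.
\end{prop}

\begin{proof}
The \emph{profile} of a finite path consists of its first and last nodes and
the set of triples $(B,C,e)$ such that a thread leads from $B$ in the first
node to $C$ in the last, where $e=1$ if its cost is positive and $e=0$
otherwise. There are finitely many profiles, and the profile of a
concatenation is determined by those of its parts.

Let $t$ be a thread of type $\tau$ from $A$, and put $K=N(A)+2$. We derive a
contradiction when the cost of $t$ is large enough in terms of $H$ and $K$.
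Positions are bounded in $H$ and do not increase along $t$. So $t$ has a
stretch of large cost on which its position is a constant $q$. Choose many
times in this stretch, with positive cost between any two. Colour each pair of
times with the profile of the path between them and the formulas of $t$ at the
two ends. By Ramsey's theorem there are times $i_0<\dots<i_K$ all of whose
pairs have the same colour.

The path $\rho$ from $i_0$ to $i_1$ is then a cycle of $H$, and all its
positive powers have the same profile. Repeating the segment of $t$ gives a
divergent thread on $\rho^{\omega}$ of type $\tau$ and position $q$. By
assumption, $\rho^{\omega}$ also has a divergent thread of the other type with
final position $q'<q$. That thread visits some formula $B$, with position
$q'$, at the start of two different copies of $\rho$, and has positive cost in
between. Hence $(B,B,1)$ belongs to the profile of $\rho$.

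Each of the $K$ segments of the original path between $i_0$ and $i_K$ has this
profile. So a thread of cost at least $K$ starts from $B$ at time $i_0$, and
the measure of $B$ there is at least $K$. But $q'<q$, so by Fact~\ref{older}
this measure is at most $N(A)$.
\end{proof}

The \emph{proof game} for $\gamma$ is played from $\vdash\gamma$ on sequents
with at most $2|\gamma|+2$ names. Prover chooses a rule application whose
subgoals respect this bound, and Builder chooses a subgoal. Prover wins if an
axiom is reached or the play is a successful infinite path. Otherwise Builder
wins.

\begin{fact}
\label{game}
One player wins the proof game with a strategy of finite memory. The winner
and the strategy can be computed in time $2^{|\gamma|^{O(1)}}$.
\end{fact}

\begin{proof}
There are $O(|\gamma|^2)$ annotated formulas, and so exponentially many
sequents and steps. Success is a Boolean combination of the $O(|\gamma|)$
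conditions ``there is a $\nu$-trace'' and ``there is a divergent thread of
type $\tau$ with final position $q$''. Each is recognised by a
nondeterministic B\"uchi automaton with polynomially many states, which
guesses the trace. Determinise each to a parity automaton with exponentially
many states and polynomially many priorities \cite{Pit07}. Acceptance in their
product depends on which of polynomially many colours recur. A latest
appearance record \cite{Tho97} turns this into one parity condition, again
with exponentially many states and polynomially many priorities. The resulting
parity game is positionally determined and can be solved in the stated time.
\end{proof}

\noindent
Automata of the same kind decide whether a given finite graph is a proof.

\begin{theorem}
\label{main}
For any guarded $\gamma$ in $\LM$, $\models\gamma$ iff there is a proof of
$\gamma$.
\end{theorem}

\begin{proof}
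We begin with completeness. A finite memory winning strategy for Prover is a
proof. So assume that Builder has a finite memory winning strategy; we build a
countermodel to $\gamma$. Let $H$ be the finite graph of all sequents and
memory states that can be reached against this strategy, with an edge for
every move of Prover. No node of $H$ is an axiom and no infinite path is
successful. In particular, Proposition~\ref{ramsey} applies to the universal
type and gives a function $R$.

We describe a family of plays against Builder. In them Prover keeps a number,
the \emph{fuel}, for every formula with an existential name. The fuel of a
formula created by Inst is specified below. For any other such formula he
selects an incoming link that maximises the fuel of the parent minus the cost,
and this maximum is its fuel. He never unfolds an approximant variable with
fuel $0$, but removes it by Weak. So fuel is an existential measure. Moreover,
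along \emph{every} named existential link it falls by at most the cost.

After each step Prover applies Thin and Fuse until neither applies. The
sequent then has at most $|\gamma|$ universal names and no two adjacent
existential names. It therefore has at most $2|\gamma|+1$ names, and the next
step respects the bound of the game. To \emph{saturate} a sequent, Prover
applies local rules in some fixed order, with Weak as just described, until
only literals, constants and modal formulas remain. This terminates because
$\gamma$ is guarded.

The countermodel $\T$ is a tree whose states are finite plays, with their
fuel, that end in saturated sequents. The root $s_0$ is obtained by saturating
$\vdash\gamma$. A state $s$ of depth $d$ has the following successors. For
each number $m\geq d$, apply Inst with fuel $m$ to every formula annotated
with $\infty$. For each $([a]\psi)^u$ with $u\neq\infty$ in the resulting
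sequent, apply Mod to it and to all the $\dia{a}$ formulas, and then saturate.
The result is an $a$-successor of $s$. Let $P$ be true at $s$ iff $\neg P$
occurs in the last sequent of $s$. This sequent is not an axiom, so its
literals and constants are all false at $s$.

We give Refuter a winning strategy in the evaluation game from
$(s_0,\gamma,0)$. He follows a trace through these plays, matching a position
$(s,\psi,n)$ with a formula $\psi^u$ in the saturation phase of $s$. If $u$ is
an existential name, he ensures that $n$ is at most its fuel. As noted, this
is preserved along all named links.
\begin{itemize}
\item At a disjunction he follows Verifier's choice, and at a conjunction he
copies Builder's choice. At an ordinary fixpoint or its variable he follows
the link to the body.
\item At $\muw X.\phi$ he passes to $\phi^{\infty}$, whichever stage Verifier
chooses. At the variable $X$, he has won if $n=0$. If $n>0$ then the formula
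has annotation $\infty$ or has positive fuel, so Prover unfolds it.
\item At $\nuw X.\phi$ he passes to $\phi^x$ and chooses the stage
$R(N(\phi^x))$, where $N$ is computed from the fuel. While the trace stays in
this region it is a thread. By Proposition~\ref{ramsey} its cost is less than
the chosen stage, so play never reaches $X$ at stage $0$.
\item At $(\dia{a}\chi)^u$ Verifier chooses a successor, which was made with
some $m$. If $u=\infty$ and $m\geq n$, then Refuter follows the link to the
formula created by Inst. Otherwise he stays with the original formula. In both
cases Mod provides a link to $\chi$.
\item At $([a]\chi)^u$ he takes $m=\max(d,n)$, where $d$ is the depth of $s$.
If $u=\infty$ he follows the link to the formula created by Inst. He then
moves to the successor for which his formula is principal.
\end{itemize}
Refuter loses no finite play. An infinite play passes through infinitely many
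states, by guardedness, and so gives a trace on an infinite path of $H$. This
trace is not eventually annotated with $\infty$, because the stage is
eventually constant while $m\geq d$ grows. The path has no divergent
existential thread, because fuel is a measure. Since it is unsuccessful, it
then has no divergent thread at all, and so it has no $\nu$-trace. Therefore
Refuter wins the play. By Fact~\ref{evaluation}, $\gamma$ is false at $s_0$.

\medskip
We turn to soundness. Assume that $H$ is a proof of $\gamma$ and that $\gamma$
is false at some state of a structure $\T$. This time
Proposition~\ref{ramsey} applies to the existential type; let $R$ be its
function. Fix a positional strategy for Refuter as in Fact~\ref{evaluation}.
We follow a path of $H$ together with a current state $s$. We give each
formula $A$ of the current sequent a stage $n(A)$ at which it is false at $s$.
\begin{itemize}
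\item A formula of the outer region has stage $0$, and $\psi^{\infty}$ has
stage $\infty$.
\item A formula with a universal name has the least stage at which it is false
at $s$. These numbers will form a universal measure, from which $N$ is
computed.
\item A formula $B$ created by Inst has stage $R(N(B))$. Any other formula $B$
with an existential name has stage
\begin{equation}
\label{cap}
n(B)=\min\Bigl(R(N(B)),\ \max_{A}\bigl(n(A)-\mathrm{cost}(A,B)\bigr)\Bigr),
\end{equation}
where $A$ ranges over all its parents, selected or not.
\end{itemize}
At a principal conjunction or box with a finite stage, Refuter's strategy at
that stage chooses the subgoal or the next state. At
$(\phi\wedge\psi)^{\infty}$ we choose a conjunct that is false at stage
$\infty$. There is one, because the sets $\den{\phi}_n$ and $\den{\psi}_n$
increase with $n$.

We check by induction along the path that this is well defined. In a $\nuw$
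region, a link of cost $e$ from a formula false at stage $n$ leads to one
false at stage $n-e$. Here $n\geq e$, since the approximant variable is true
at stage $0$. If $\nuw X.\phi$ is false then $\phi$ is false at some finite
stage. So the universal stages exist and form a measure.

Next we show that each existential stage is at least $1$. Follow selected
links back from the formula in question to an application of Inst, to obtain a
thread $A_0,\dots,A_k$. Let $j$ be the last index with $n(A_j)=R(N(A_j))$;
there is one since $0$ is such an index. After $j$ the minimum in (\ref{cap})
is its second argument. Hence $n(A_k)$ is at least $R(N(A_j))$ minus the cost
of $A_j,\dots,A_k$. This is positive by Proposition~\ref{ramsey}.

In a $\muw$ region, falsity at one stage implies falsity at all smaller
stages. So Inst preserves falsity, and so does (\ref{cap}), by considering a
parent that attains the maximum. Falsity at stage $\infty$ is preserved by the
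local rules, and passes from $\dia{a}\chi$ to $\chi$ at every $a$-successor.
The side condition of Mod excludes the remaining case. The outer region is
treated as in $\mu M$.

As all formulas are false, the path never reaches an axiom. It is therefore
infinite and successful. It has a universal measure, and so no divergent
universal thread. By the definition of success it has a $\nu$-trace $t$.
Eventually $t$ stays in one region, is not annotated with $\infty$, and does
not unfold an approximant variable, for such a variable would be outermost in
its region.

We claim that the stage on $t$ is eventually constant. In the outer region it
is $0$, and in a $\nuw$ region it does not increase. In a $\muw$ region, $N$
is eventually constant on $t$ by Fact~\ref{older}. So the first argument in
(\ref{cap}) is eventually a constant $c$. From then on (\ref{cap}) shows that
the stage on $t$ is at most $c$ and does not decrease. This proves the claim.

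After repetitions are removed, a tail of $t$ is thus an infinite play of the
evaluation game. It starts at a position that Refuter wins, and it follows his
winning strategy. Yet the outermost variable that it unfolds infinitely often
is a $\nu$-variable. This is a contradiction.
\end{proof}

\begin{cor}
\label{decide}
Validity and satisfiability for $\LM$ are decidable. For guarded formulas they
are \textsc{ExpTime}-complete, and each valid guarded $\gamma$ has a proof of
size $2^{|\gamma|^{O(1)}}$.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{main} shows that a guarded $\gamma$ is valid iff
Prover wins the proof game. Apply Facts~\ref{guarded} and~\ref{game} and
closure under negation. Hardness already holds for modal logic with a
reachability operator, by the method of \cite{FL79}.
\end{proof}

The side condition of Mod is the only place where the system allows for
infinite branching. Call a structure \emph{functional} if each action is a
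total function. Infinite words and full trees of fixed arity are of this kind,
and every functional structure unravels to such a tree.

\begin{theorem}
\label{variants}
For guarded formulas of $\LM$, the system without the side condition of Mod is
sound and complete over finitely branching structures. The system with Mod
replaced by
\[
\frac{w\vdash\Gamma,\dia{a}\Sigma,[a]\Delta}{w\vdash\Sigma,\Delta}
\]
is sound and complete over functional structures. In both cases validity is
decidable in exponential time.
\end{theorem}

\begin{proof}
Facts~\ref{older} and~\ref{game} and Proposition~\ref{ramsey} are unaffected.
For soundness, suppose that $[a]\psi$ is false at every finite stage at a
state with finitely many successors. Then $\psi$ is false at one successor at
infinitely many stages, and hence at all stages. In a functional structure all
the displayed modal formulas pass to the unique $a$-successor.

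For completeness use only $m=d$ in the construction of $\T$. In the first case
make one successor for every box formula, whatever its annotation. In the
second case make one successor for every action of $\gamma$, keeping all the
modal formulas for that action. At a box, as at a diamond, Refuter now leaves
the annotation $\infty$ as soon as $m\geq n$. The rest of the proof is
unchanged.
\end{proof}

\section{Applications}
\label{secapps}

Let $\mu X.\phi$ be a closed guarded formula of $\mu M$, of any alternation
depth. Corollary~\ref{decide} decides in exponential time whether its
iteration always converges by stage $\omega$. By Fact~\ref{guarded},
convergence by any given $\alpha<\omega^2$ is also decidable. The corollary
answers the question of \cite{HKR20} for guarded formulas whose fixpoint
subformulas are all closed, a class that includes CTL. It also lets us compare
the speeds of two iterations.

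\begin{cor}
Given closed guarded formulas $\gamma$, $\mu X.\phi$ and $\mu Y.\psi$ of
$\mu M$, it is decidable in exponential time whether for every $n<\omega$
there is an $m<\omega$ with
$\models\gamma\wedge\mu^nX.\phi\to\mu^mY.\psi$.
\end{cor}

\begin{proof}
Take a new proposition $Q$ and a new action $b$. With $a$ ranging over the old
actions, let
\begin{align*}
G&=\nu W.\,\neg Q\wedge\textstyle\bigwedge_a[a]W,\\
U&=\muw X.\,(Q\wedge[b]X)\vee(\neg Q\wedge\phi),\\
V&=\muw Y.\,(Q\wedge[b]Y)\vee(\neg Q\wedge\psi).
\end{align*}
At a state satisfying $Q\wedge[b]G$, the formula $U$ says that for some $n$
all $b$-successors satisfy $\mu^nX.\phi$, and similarly for $V$. So the stated
property implies that $Q\wedge[b](G\wedge\gamma)\wedge U\to V$ is valid. If
the property fails at $n$, take a countermodel for each $m$ and make their
distinguished states the $b$-successors of a new state, the only one that
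satisfies $Q$. The implication is false there.
\end{proof}

\noindent
The boundedness problem is the case $\phi=\true$ and $\gamma=\mu Y.\psi$.

For validity, closedness can be relaxed. Say that a subformula \emph{depends}
on its free variables and, recursively, on the variables on which their
binding formulas depend.

\begin{cor}
\label{free}
Validity is decidable for closed formulas in which approximants depend only on
$\mu$-variables. For guarded formulas it is decidable in exponential time.
\end{cor}

\begin{proof}
Let $Z$ be an outermost variable on which an approximant depends. Its binding
formula $\mu Z.\chi(Z)$ is closed. Write the given formula as
$\delta(\mu Z.\chi)$, take a new proposition $P$, and form
\[
\delta(P)\ \vee\ \mu W.\,(\chi(P)\wedge\neg P)\vee\textstyle\bigvee_a\dia{a}W .
\]
If this is valid then so is the given formula, by interpreting $P$ as
$\mu Z.\chi$. Conversely, if the second disjunct is false at $s$, then $P$ is
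a pre-fixed point of $\chi$ in the substructure generated by $s$. So
$\delta(\mu Z.\chi)$ implies $\delta(P)$ at $s$, by monotonicity. Repeating
this step gives a formula of $\LM$ of polynomial size, and guardedness is
preserved.
\end{proof}

\section{Conclusion}

Closed approximants can be added to modal mu-calculus without losing finite
proofs or, for guarded formulas, the exponential time bound, although finite
models are lost. The order of the names records which stages may depend on
which others. One combinatorial fact, Proposition~\ref{ramsey}, supplies the
stages of greatest fixpoints in a countermodel and the stages of least
fixpoints in a proof.

Closedness ensures that every infinite trace settles in a region where the
meaning of a formula depends on a single number. Of two copies of a formula
one then implies the other, which is what justifies Thin and Fuse. If an
approximant depends on a $\nu$-variable or on another approximant variable,
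two copies may be incomparable. Our argument does not cover those cases.

\end{document}
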